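# Counterfactual Explainability and the Order of Interaction in Sparse Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual explainability divides the variance of an outcome among the variables of a causal graph and their interactions. It depends on an unobservable coupling of potential outcomes, so a high-order interaction may be a feature of the data or an artifact of the coupling. We determine how much interaction the data can force, up to a polynomial and logarithmic factors.

Fix $\Delta$ and $d$. Consider a directed acyclic graph with $n$ vertices and in-degree at most $\Delta$, explanatory variables with at most $d$ values, and an outcome in $[0,1]$ with variance bounded away from zero. Let $\beta$ be the largest number of roots of an induced subgraph whose only sink is the outcome. Some distribution on the graph forces every compatible causal model to put all the variance on one interaction of order $\beta$. Conversely, for every distribution, the model with independent potential outcomes has mean order of interaction $O(\beta^{3\Delta+2}(\log n)^{d^\Delta-2})$. The exponent of the logarithm cannot be lowered. The main step is a decomposition of the graph into polynomially many (in $\beta$) Markov chains. For time-invariant graphs of time series, it follows that the worst-case forced order is either at most polylogarithmic or linear in the horizon. Comonotonicity offers no such guarantee: it can produce order $n/2$ when $\beta=1$.

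**Keywords:** Causality, Directed acyclic graph, Functional ANOVA, Mean dimension, Partial identification.

## 1. Introduction

An analysis of variance is easy to read when most of the variance belongs to main effects and interactions of low order. The importances of the individual variables then add up to a moderate multiple of the whole. If the variance belongs to interactions among hundreds of variables, each of them may "explain" nearly everything, and the analysis no longer distinguishes between them.

Gao and Zhao (2024) extended the analysis of variance to causal graphs. Their *counterfactual explainability* applies the functional ANOVA to the independent noises of a causal model, and they suggest using it to study generative models. They also show that it is only partially identified, because data do not determine how potential outcomes in different worlds are coupled. To obtain numbers, they assume that this coupling is comonotone.

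The order of interaction thus depends partly on the data and partly on an untestable choice. This article asks how large the part due to the data can be. On which graphs does every distribution have a low-order explanation, and how can one be constructed?

### 1.1 When are interactions forced by the data?

The next two examples have the same observed distribution. In both, $X_1,\dots,X_T$ are independent fair bits, $M_t=X_1\oplus\dots\oplus X_t$ is their running sum modulo 2, and the outcome is $Y=M_T$.

**Example 1.** Let the edges be $X_t\to M_t$ and $M_{t-1}\to M_t$. The $X_t$ are roots and the $M_t$ are deterministic, so there is no coupling to choose. All the variance belongs to the interaction of $X_1,\dots,X_T$, and each $X_t$ has total explainability 1.

**Example 2.** Add the edges $M_{t-1}\to X_t$. For $t\ge2$, the variable $X_t$ now has two potential outcomes with the same distribution. Comonotonicity makes them equal and reproduces the explanation of Example 1. So does the Gumbel-max model of Oberst and Sontag (2019).

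Suppose instead that the two potential outcomes are independent. Two worlds that disagree on $M_{t-1}$ then use independent bits at time $t$. They agree on $M_t$ with probability $1/2$, and once they agree they do so forever. The total explainability of $X_t$ is $2^{t-T}$, and these numbers add up to less than 2.

The interaction in Example 1 is implied by the graph and the data. In Example 2 it comes from an assumption. The coupling that makes each variable least sensitive to its parents makes the outcome sensitive to all of the $X_t$.

### 1.2 Towards a graphical answer

We show that these examples describe all sparse graphs with discrete variables. The construction in Example 1 can be placed in any induced subgraph whose only sink is $Y$. If $\beta$ is the largest number of roots of such a subgraph, the data can force order $\beta$.

Our main theorem is a converse. With bounded in-degree, a bounded number of values per variable and a bounded non-degenerate outcome, no distribution can force a mean order larger than a polynomial in $\beta$ and $\log n$. The independent coupling of Example 2 always meets this bound. It is defined separately at each vertex, does not depend on the choice of outcome, and requires no optimization.

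### 1.3 Overview of this article

Section 2 reviews counterfactual explainability and defines the order of interaction forced by a distribution. Section 3 states the main theorem, the graph decomposition behind it, and a lower bound that determines the exponent of the logarithm. Section 4 treats time series, and Section 5 discusses the limits of the results. All proofs are in Appendix A.

**Conventions.** Logarithms are to base 2. A directed acyclic graph (DAG) $G$ has vertices $[n]=\{1,\dots,n\}$, $n\ge2$, numbered so that every edge points to a larger number. The outcome is $Y=V_n$. Paths are directed, include their endpoints, and may consist of one vertex. Non-ancestors of $Y$ explain nothing, so we assume that every vertex has a path to $n$. We write $\mathrm{pa}(k)$ for the parents of $k$ and $\mathrm{pa}(I)=\bigcup_{k\in I}\mathrm{pa}(k)$.

## 2. Counterfactual explainability and mean dimension

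### 2.1 Literature review

Let $V_k^*=(V_k^*(c))_c$ be the schedule of potential outcomes of $V_k$, indexed by the configurations $c$ of its parents. In a *causal Markov model* $\mathcal M$, the schedules $V_1^*,\dots,V_n^*$ are independent and $V_k=V_k^*(V_{\mathrm{pa}(k)})$.

The outcome is a function of these schedules, so the decomposition of Hoeffding (1948) gives $\operatorname{Var}(Y)=\sum_{A\subseteq[n]}\sigma_A^2$. Counterfactual explainability is the distribution of a random set $S$ that equals $A$ with probability $\sigma_A^2/\operatorname{Var}(Y)$. Let $Y^{(k)}$ be the outcome after $V_k^*$ is replaced by an independent copy. The *total explainability* of $V_k$ is
$$
\xi(V_k)=\Pr(k\in S)=\frac{\mathbb E(Y-Y^{(k)})^2}{2\operatorname{Var}(Y)}.
$$
The *mean dimension* (Owen, 2003; Liu and Owen, 2006) is the average order of interaction,
$$
\dim(\mathcal M)=\mathbb E|S|=\sum_{k=1}^n\xi(V_k)\in[1,n].
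$$
It is also the factor by which the Efron–Stein inequality overestimates the variance.

Related attributions were proposed by Janzing et al. (2024) and Saarela and Karvanen (2026). The closest work on partial identification concerns the coupling at a single vertex. Lei et al. (2026) bound the total explainability of a genotype. Gao, Ge and Qian (2024) compute bounds on quadratic functionals of one schedule by multi-marginal optimal transport. We are not aware of earlier results on the order of interaction that remains when all the couplings in a DAG may be chosen.

The question has precedents in other fields. In quasi-Monte Carlo integration, the effective dimension is reduced by changing how a process is simulated (Caflisch et al., 1997), with no requirement to respect a causal graph. The theory of filtrations of Vershik and Tsirelson shows that some processes admit no stable representation by independent noise; see Émery and Schachermayer (2001).

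Our treatment of a single Markov chain borrows from the study of read-once branching programs. Brody and Verbin (2010) and Steinberger (2013) remove states one at a time by freezing inputs until two states collide. They bound the response of a program to a small common bias in its inputs, and Steinberger obtains the exponent $w-2$ for width $w$; see also Chattopadhyay et al. (2018). Lemma 2 below adapts this argument. The mean dimension of a general branching program cannot be bounded in this way, because parity has width two. The choice of coupling and the reduction from general DAGs to chains are the additional ingredients here.

### 2.2 The forced dimension

Let $P$ be a distribution that factorizes according to $G$. A causal Markov model on $G$ is *compatible* with $P$ if $(V_1,\dots,V_n)$ has distribution $P$.

**Definition 1 (Forced dimension).** The forced dimension $\dim_*(G,P)$ is the infimum of $\dim(\mathcal M)$ over the models compatible with $P$. For $d\ge2$, let $F_d(G)$ be the supremum of $\dim_*(G,P)$ over all $P$ such that $V_1,\dots,V_{n-1}$ each take at most $d$ values, $Y\in[0,1]$, and $\operatorname{Var}(Y)\ge1/8$.

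Thus $\dim_*(G,P)$ is the sharp lower bound on the mean dimension, and $F_d(G)$ is the largest order of interaction that such data can certify on $G$. The constant $1/8$ is only for convenience, as Theorem 1(a) covers every positive variance.

## 3. A graphical characterization

### 3.1 The root number and the independent coupling

**Definition 2 (Root number).** A set $I\subseteq[n]$ is a *root set* if every $i\in I$ has a path to $n$ that avoids $\mathrm{pa}(I)$. The root number $\beta(G)$ is the largest size of a root set.

Equivalently, consider the sets $U\ni n$ in which every vertex other than $n$ has a child in $U$. Then $\beta(G)$ is the largest number of vertices of such a set that have no parent in it. Indeed, these vertices form a root set. Conversely, given a root set, we can take $U$ to be the union of the paths in Definition 2. The root number is $T$ in Example 1 and $1$ in Example 2.

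**Definition 3 (Independent coupling).** In the model $\mathcal M^{\mathrm{ind}}_P$, the potential outcomes $V_k^*(c)$ are mutually independent over all $k$ and $c$, and $V_k^*(c)$ has distribution $P(V_k\in\cdot\mid V_{\mathrm{pa}(k)}=c)$. At configurations of probability zero, any distribution on the range of $V_k$ may be used.

This model is compatible with $P$.

**Theorem 1 (The root number controls the forced dimension).** *Let $G$ have $n$ vertices, in-degree at most $\Delta$ and root number $\beta$. Let $d\ge2$ and $D=d^\Delta$.*

*(a) Let $P$ factorize according to $G$. Suppose that $V_1,\dots,V_{n-1}$ each take at most $d$ values and that $Y\in[0,1]$ has variance $\sigma^2>0$. Then*
$$
\dim(\mathcal M_P^{\mathrm{ind}})\le 13\,(4\Delta+8)^\Delta\,\beta^{3\Delta+2}\,\log(1/\sigma)\,\{6\log(n/\sigma)\}^{D-2}.\tag{1}
$$

*(b) There is a distribution of binary variables that factorizes according to $G$, with $\operatorname{Var}(Y)=1/4$, such that $|S|=\beta$ with probability one in every compatible model.*

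*Consequently, for a constant $C$ that depends only on $d$ and $\Delta$,*
$$
\beta\le F_d(G)\le C\,\beta^{3\Delta+2}(\log n)^{D-2}.\tag{2}
$$

Part (b) does not depend on zero probabilities. The proof also shows that every binary distribution on $G$ within total variation distance $\eta$ of that example has forced dimension at least $(1-4\eta-16\eta^2)\beta$.

Let $B$ denote the right-hand side of (1). The theorem has the following consequences.

1. For fixed $d$ and any family of DAGs of bounded in-degree, $F_d(G)$ is bounded by a power of $\log n$ if and only if $\beta(G)$ is. It grows like a positive power of $n$ if and only if $\beta(G)$ does.
2. The sharp lower bounds on $\xi(V_1),\dots,\xi(V_n)$ add up to at most $B$. So the data can certify total explainability at least $\delta$ for at most $B/\delta$ variables.
3. By Markov's inequality, interactions of order larger than $B/\delta$ carry at most a fraction $\delta$ of the variance under the independent coupling.

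The choice of coupling matters in (1). In Example 2 we have $\beta=1$ and $d=\Delta=2$. Every rule that makes identically distributed potential outcomes equal gives mean dimension $n/2$ there.

### 3.2 Decomposition into Markov chains

The upper bound rests on a statement about graphs alone.

**Definition 4 (Serial set).** For $j<k$, we say that $k$ *screens* $j$ if every path from $j$ to $n$ meets $\mathrm{pa}(k)$. A set of vertices is *serial* if each of its members screens all of its smaller members.

When the schedules outside a serial set are held fixed, the parent configurations of its members form a Markov chain with at most $D$ states (Lemma 1). A serial set contains at most one member of any root set, so at least $\beta$ serial sets are needed to cover $G$. The next theorem shows that polynomially many suffice.

**Theorem 2 (Serial decomposition).** *The vertices of a DAG with in-degree at most $\Delta$ and root number $\beta$ can be partitioned into at most $(4\Delta+8)^\Delta\beta^{3\Delta+2}$ serial sets.*

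The bound does not depend on $n$, on the out-degrees, or on the lengths of the edges. It resembles the theorem of Dilworth (1950), with root sets in place of antichains. That theorem does not apply directly, because being a root set is not a pairwise property: each path must avoid the parents of all the members at once.

### 3.3 The exponent of the logarithm

Even when $\beta$ is bounded, the data can force an unbounded order of interaction.

**Theorem 3 (The exponent is exact).** *Let $d\ge2$, $\Delta\ge1$ and $D=d^\Delta$. For every integer $m\ge2$, there is a DAG $G$ with at most $\Delta m^{D-1}+1$ vertices, maximum in-degree $\Delta$ and root number $\Delta$ such that*
$$
F_d(G)\ge\frac12\Big(\frac{\log m}{3}\Big)^{D-2}.
$$

Fix $d$, $\Delta$ and $b\ge\Delta$. By Theorems 1 and 3, the maximum of $F_d(G)$ over DAGs with at most $n$ vertices, in-degree at most $\Delta$ and root number at most $b$ is
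$$
\Theta\big((\log n)^{d^\Delta-2}\big).
$$
For Markov chains with $d$ states, the order is $(\log n)^{d-2}$. It is bounded for two states and unbounded for three.

Theorem 3 also shows that sparsity cannot be dropped. With $d=2$, $m=64$ and $\Delta\to\infty$, it gives graphs with $\beta=\Delta=O(\log\log n)$ and $F_2(G)\ge n^{1/7}/8$.

## 4. Application to time series

Consider finitely many series, with vertices $(a,t)$ for series $a$ and integer time $t$. A *time-invariant graph* is specified by a finite list of triples $(a,b,\lambda)$ with $\lambda\ge0$. Each triple contributes the edges $(a,t-\lambda)\to(b,t)$ for all $t$, and the edges of lag zero must be acyclic. Fix an outcome at time $0$. Let $G_T$ be the subgraph induced by the outcome and its ancestors at times $-T,\dots,0$.

**Theorem 4 (Dichotomy).** *Fix $d\ge2$ and a time-invariant graph with in-degree at most $\Delta$. As $T\to\infty$, exactly one of the following holds:*

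1. *$\beta(G_T)$ is bounded, and $F_d(G_T)=O((\log T)^{d^\Delta-2})$;*
2. *$\beta(G_T)$ and $F_d(G_T)$ are both of order $T$.*

**Example 3 (Autoregression).** Consider one series whose set of lags $\Lambda$ has greatest common divisor 1 and maximum $\lambda$.

If $\Lambda=\{1,\dots,\lambda\}$, every vertex screens all earlier ones. Hence $\beta=1$, and the first case holds.

Suppose instead that some $u\in\{1,\dots,\lambda-1\}$ is missing from $\Lambda$. The multiples of $\lambda$ form a path to the outcome, and a time congruent to $u$ modulo $\lambda$ has no parent on this path. Every large integer is a sum of lags, so such a time, if it is far enough from $0$, can be joined to the path in a bounded number of steps. Widely spaced times of this kind therefore form a root set, and the second case holds.

For instance, the worst-case forced order is at most polylogarithmic for the lags $\{1,2,3\}$ and linear for the lags $\{1,3\}$.

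In a Markov chain, the logarithmic factors are due entirely to rare states.

**Theorem 5 (Chains without rare states).** *Let $G$ be $V_1\to\dots\to V_n$, where $V_1,\dots,V_{n-1}$ take finitely many values and $0<\operatorname{Var}(Y)<\infty$. Let $\pi_{\min}$ be the smallest positive value of $P(V_k=a)$ with $k<n$. Then $\dim(\mathcal M_P^{\mathrm{ind}})\le1/\pi_{\min}$.*

For a stationary chain, this bound depends on neither the length nor the mixing time.

## 5. Discussion

For sparse graphs with discrete variables, the results separate three sources of interaction in a counterfactual explanation:

1. independent causes that the graph can accommodate, which force order $\beta$;
2. repeated rare events, which can force order $(\log n)^{d^\Delta-2}$ even when $\beta$ is bounded;
3. the assumed coupling, which can raise the order to a constant multiple of $n$ even when $\beta=1$.

We do not claim that potential outcomes are independent in any application. The independent coupling shows what the data cannot rule out. If an analysis under comonotonicity reports a mean dimension above the bound (1), the excess rests on that assumption.

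The lower and upper bounds in (2) do not match in their dependence on $\beta$. We do not know whether $\beta^{3\Delta+2}$ can be replaced by $\beta$, possibly at the cost of more logarithms. The characterization also concerns the worst distribution on each graph, and it does not compute $\dim_*(G,P)$ for a given $P$. Continuous explanatory variables would require further assumptions, since the exponent in Theorem 3 grows with $d$.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Part (a) uses two lemmas and Theorem 2, which is proved independently in Section A.2.

**Lemma 1.** *Let $J=\{k_1<\dots<k_m\}$ be serial, and fix the schedules outside $J$. Put $Z_i=V_{\mathrm{pa}(k_i)}$ for $i\le m$ and $Z_{m+1}=Y$. Then $Z_1$ is fixed, and there are fixed maps $f_i$ such that*
$$
Z_{i+1}=f_i\big(Z_i,V_{k_i}^*(Z_i)\big),\qquad i=1,\dots,m,
$$
*for all values of the schedules in $J$.*

*Proof.* The configuration $Z_1$ depends only on the schedules of vertices smaller than $k_1$, and these are fixed.

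Let $V_u$ be a coordinate of $Z_{i+1}$. Evaluate it by recursive substitution, stopping at the vertices in $\mathrm{pa}(k_i)\cup\{k_i\}$. It suffices to show that no schedule in $J$ is used.

If the schedule of $j\in J$ is used, there is a path from $j$ to $u$ that avoids $\mathrm{pa}(k_i)\cup\{k_i\}$. Since $u<k_{i+1}$ when $i<m$, we must have $j<k_i$. If $i=m$, the path ends at $n$. If $i<m$, extend it through $k_{i+1}$ to $n$; the added vertices are larger than $k_i$. In both cases we obtain a path from $j$ to $n$ that avoids $\mathrm{pa}(k_i)$. This is impossible because $k_i$ screens $j$. ∎

**Lemma 2.** *Let $r\ge2$, $m\le n$ and $0<\varepsilon\le1/4$, and put*
$$
\ell=\lceil\log(1/\varepsilon)\rceil,\qquad L=1+\lceil\log(n^2/\varepsilon)\rceil,\qquad c_r=4\ell(2L)^{r-2}.
$$
*Let $A_0,\dots,A_m$ be sets with at most $r$ elements. Let $\varphi_i:A_{i-1}\to A_i$ be random maps whose values $\varphi_i(a)$ are mutually independent over all $i$ and $a$. For fixed $z\in A_0$ and $h:A_m\to[0,1]$, let $W=h(\varphi_m\circ\dots\circ\varphi_1(z))$. Let $W^{(i)}$ be obtained by replacing $\varphi_i$ with an independent copy. Then*
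$$
\sum_{i=1}^m\mathbb E(W-W^{(i)})^2\le c_r\{\operatorname{Var}(W)+\varepsilon\}.\tag{3}
$$

*Proof.* **Reduction to fair coins.** For each pair $(i,a)$, draw two independent copies of $\varphi_i(a)$ and call them the *targets* of $a$. Let an independent fair coin decide which target is used by $\varphi_i$ and which by its copy. This gives the correct joint distribution.

Condition on all the targets. We obtain a *switching network*: each state at each step has two fixed targets and its own fair coin, and $W^{(i)}$ results from reversing all the coins of step $i$. An expected conditional variance is at most the variance, so it suffices to prove (3) for switching networks.

By adding dummy states, each with two equal targets, we may assume that all the sets have exactly $r$ elements. Write $v=\operatorname{Var}(W)$. Since $W^{(i)}$ has the same distribution as $W$, each term in (3) is at most $4v$.

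Call a step *active* if some state has two different targets. Inactive steps contribute zero to (3). An active step is a bijection with probability at most $1/2$. To see this, choose a state with different targets and condition on the other coins of the step; at most one of the two targets can complete a bijection. A composition is a bijection only if all its factors are. Hence a composition that contains $s$ active steps is a bijection with probability at most $2^{-s}$.

**The case $r=2$.** A map between two-element sets is either a bijection or constant. So an active step that is followed by $s$ active steps contributes at most $\min(4v,2^{-s})$. The sum over $s\ge0$ is at most $4\ell v+2^{1-\ell}\le c_2(v+\varepsilon)$.

**Induction on $r$.** Let $r\ge3$. Number the active steps consecutively and split them into $L$ classes by their numbers modulo $L$. Consider a nonempty class $i_1<\dots<i_T$. Its last step contributes at most $4v$.

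For $t<T$, let $g_t$ be the composition of the steps strictly between $i_t$ and $i_{t+1}$. It contains $L-1$ active steps. The event that some $g_t$ is a bijection therefore has probability at most $n2^{1-L}\le\varepsilon/n$. It contributes at most $\varepsilon$ to the sum over the steps $i_1,\dots,i_{T-1}$.

Now condition on all the coins outside these steps, and suppose that no $g_t$ is a bijection. Let $B_0$ consist of the single state reached just before step $i_1$, and let $B_t$ be the image of $g_t$. The maps
$$
g_t\circ\varphi_{i_t}:B_{t-1}\to B_t,\qquad t=1,\dots,T-1,
$$
form a switching network on sets with at most $r-1$ elements, and $W$ is a fixed function of its final state. Apply the induction hypothesis and average over the conditioning. The resulting contribution is at most $c_{r-1}(v+\varepsilon)$.

Each class thus contributes at most $(c_{r-1}+4)(v+\varepsilon)\le2c_{r-1}(v+\varepsilon)$. Summing over the $L$ classes gives (3). ∎

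**Proof of part (a).** Let $J=\{k_1<\dots<k_m\}$ be serial. Condition on the schedules outside $J$ and on $V_{k_m}^*$. By Lemma 1, $Y$ has the form in Lemma 2 with $r=D$ and with the $m-1$ maps
$$
\varphi_i(c)=f_i\big(c,V_{k_i}^*(c)\big).
$$
Under the independent coupling, the values of these maps are mutually independent.

Apply Lemma 2 with $\varepsilon=\sigma^2$, average over the conditioning, and divide by $2\sigma^2$. Since $\xi(V_{k_m})\le1$, we obtain
$$
\sum_{k\in J}\xi(V_k)\le1+c_D.
$$
As $\sigma\le1/2$ and $n\ge2$, we have $\ell\le3\log(1/\sigma)$ and $L\le3\log(n/\sigma)$. Hence
$$
1+c_D\le13\log(1/\sigma)\{6\log(n/\sigma)\}^{D-2}.
$$
Summing over the serial sets in Theorem 2 gives (1).

**Proof of part (b).** Let $I$ be a root set of size $\beta$, and let $U$ be the union of the paths in Definition 2. No member of $I$ has a parent in $U$. Let each vertex of $U\setminus\{n\}$ designate one of its children in $U$. Define $P$ as follows:

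- the variables outside $U$ are zero;
- the variables in $I$ are independent fair bits;
- every other variable in $U$ is the sum modulo 2 of the variables that designate it.

Then $P$ factorizes according to $G$, and $Y=\bigoplus_{i\in I}V_i$.

In any compatible model, the parents of $I$ are zero almost surely. Therefore $V_i=V_i^*(0)$ for $i\in I$, and
$$
1-2Y=\prod_{i\in I}\{1-2V_i^*(0)\}.
$$
This is a product of centered functions of distinct schedules. Its only ANOVA component is the one indexed by $I$, so $S=I$ with probability one. Together with (a), this proves (2).

Finally, consider a model for a binary distribution within total variation distance $\eta$ of $P$, and fix $i\in I$. The probability that $V_i^*(0)=1$ is within $2\eta$ of $1/2$. So resampling $V_i^*$ changes this entry with probability at least $1/2-8\eta^2$. With probability at least $1-2\eta$, both worlds lie in the support of $P$. When both events occur, $Y\ne Y^{(i)}$. Since $\operatorname{Var}(Y)\le1/4$, it follows that $\xi(V_i)\ge1-4\eta-16\eta^2$. ∎

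### A.2 Proof of Theorem 2

We use Dilworth's theorem: a finite partial order with no antichain larger than $\beta$ can be partitioned into at most $\beta$ totally ordered sets. We also use two elementary facts about a finite family of intervals, both given by the greedy algorithm.

- If no point lies in more than $\omega$ intervals, the family splits into at most $\omega$ subfamilies of disjoint intervals.
- If no $\alpha+1$ intervals are pairwise disjoint, some set of at most $\alpha$ points meets every interval.

**Step 1: two bounds implied by the root number.** Order the vertices by ancestry. An antichain is a root set, because a path from one of its members cannot contain a parent of a member. So $[n]$ can be partitioned into at most $\beta$ totally ordered sets. In each of them, every vertex has a path to every larger vertex.

Next, for every $t$,
$$
\#\{p\le t:\ p\text{ has a child larger than }t\}\le(\Delta+1)\beta.\tag{4}
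$$
To prove this, colour the vertices in increasing order with $\Delta+1$ colours so that adjacent vertices have different colours. Let $I$ be the set of vertices of one colour that are counted in (4). Each $p\in I$ has a path to $n$ whose other vertices are all larger than $t$. This path avoids $\mathrm{pa}(I)$, because $\mathrm{pa}(I)$ lies below $t$ and is disjoint from $I$. Hence $|I|\le\beta$.

**Step 2: the induction.** Put $K=(4\Delta+8)\beta^3$. We prove the following statement by induction on $\delta$.

> Let $J$ be totally ordered by ancestry, let $s\le\min J$, and suppose that each member of $J$ has at most $\delta$ parents in $[s,n]$. Then $J$ can be partitioned into at most $\beta K^\delta$ serial sets.

Applying it with $s=1$ and $\delta=\Delta$ to the sets from Step 1 gives $\beta^2K^\Delta$ serial sets, as required.

The members of $J$ with no parent in $[s,n]$ form a root set, since their paths to $n$ stay in $[s,n]$. There are at most $\beta$ of them, and we make each a singleton. This settles the case $\delta=0$.

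For $\delta\ge1$, group the other members by their smallest parent in $[s,n]$. Let $J_p$ be the group with smallest such parent $p$, and let $H_p$ be the interval $[p,\max J_p]$. Each member of $J_p$ has at most $\delta-1$ parents in $[p+1,n]$. By induction, each group splits into at most $\beta K^{\delta-1}$ serial sets.

If $t\in H_p$, then either $p=t$, or $p\le t-1$ and $p$ has a child larger than $t-1$. By (4), no point lies in more than $(\Delta+1)\beta+1\le(\Delta+2)\beta$ of the intervals $H_p$. So the groups split into at most $(\Delta+2)\beta$ families, each with disjoint intervals.

Fix one family and number its groups from left to right. By construction,
$$
\text{every parent of a member of }J_p\text{ is smaller than }s\text{ or lies in }H_p.\tag{5}
$$
A *bypass* is a pair $(j,k)$ such that $j$ is in group number $a$, $k$ is in group number $b>a$, and $k$ does not screen $j$. Its *span* is $[a,b]$.

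**Step 3: at most $\beta^2$ bypasses have pairwise disjoint spans.** Consider $q$ such bypasses,
$$
j_1<k_1<j_2<k_2<\dots<j_q<k_q.
$$
These $2q$ vertices belong to different groups.

For each $i$, choose a path from $j_i$ to $n$ that avoids $\mathrm{pa}(k_i)$. It cannot contain $k_i$. Let $e_i$ be its first vertex larger than $k_i$, and let $Q_i$ be its portion from $j_i$ to $e_i$. Let $\rho(i)$ be the least $i'>i$ such that $e_i$ has a path to $j_{i'}$, with $\rho(i)=q+1$ if there is none. We prove two claims about the $q$ intervals $[i,\rho(i)-1]$.

*At most $\beta$ of these intervals contain a given point $t$.* Let $A=\{i:i\le t<\rho(i)\}$. For $i\in A$, follow $Q_i$ and then any path from $e_i$ to $n$. We check that this path avoids $\mathrm{pa}(j_{i'})$ for all $i'\in A$.

If $i'\le i$, these parents are smaller than $j_i$. Suppose that $i'>i$. The vertices before $e_i$ lie in $[j_i,k_i]$. They are at least $s$ and lie to the left of the interval of the group of $j_{i'}$, so by (5) none is a parent of $j_{i'}$. If a vertex from $e_i$ onwards were a parent of $j_{i'}$, we would have $\rho(i)\le i'\le t$, which is false. Thus $\{j_i:i\in A\}$ is a root set, and $|A|\le\beta$.

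*At most $\beta$ of these intervals are pairwise disjoint.* Let $i_1<\dots<i_r$ index disjoint intervals, so that $\rho(i_u)\le i_{u+1}$ for $u<r$. Since $J$ is totally ordered, both $e_{i_u}$ and $k_{i_u}$ have paths to $j_{i_{u+1}}$. Join $k_{i_u}$ to $n$ by the path
$$
k_{i_u}\rightsquigarrow j_{i_{u+1}}\xrightarrow{\,Q_{i_{u+1}}\,}e_{i_{u+1}}\rightsquigarrow j_{i_{u+2}}\ \cdots\ j_{i_r}\xrightarrow{\,Q_{i_r}\,}e_{i_r}\rightsquigarrow n,
$$
using any path when $u=r$.

For $w\le u$, the parents of $k_{i_w}$ are smaller than the first vertex of this path. For $w>u$, property (5) shows that the parents of $k_{i_w}$ in $[s,n]$ lie strictly between $j_{i_w}$ and $k_{i_w}$. Paths are increasing, so the vertices of our path in that range belong to $Q_{i_w}$, which avoids $\mathrm{pa}(k_{i_w})$. Thus $\{k_{i_1},\dots,k_{i_r}\}$ is a root set, and $r\le\beta$.

By the first claim, the $q$ intervals split into at most $\beta$ subfamilies of disjoint intervals. By the second, each subfamily has at most $\beta$ members. Hence $q\le\beta^2$.

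**Step 4: merging the groups.** By Step 3, we can mark at most $\beta^2$ groups of the family so that the span of every bypass contains a marked group. The unmarked groups form at most $\beta^2+1$ runs of consecutive groups.

No bypass has both ends in one run. So within a run, every vertex of a later group screens every vertex of an earlier group. Number the serial sets within each group. For each $u$, the union of the $u$th serial sets over a run is then serial. Hence each run, like each marked group, needs at most $\beta K^{\delta-1}$ serial sets.

Adding over the families and including the singletons, the total is at most
$$
\beta+(\Delta+2)\beta\cdot(2\beta^2+1)\cdot\beta K^{\delta-1}\le\beta K^\delta.
$$
This completes the induction. ∎

### A.3 Proof of Theorem 3

We use a read-once formula of the kind that is standard in lower bounds on average sensitivity (see Boppana, 1997; Brody and Verbin, 2010). We then show that no change of coupling reduces its sensitivity.

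**The formula.** Let $q=D-1$, and let $p\in(0,1/2]$ solve $p=(1-p)^m$. Since $1-p\ge4^{-p}$, the number $x=mp$ satisfies $8^x\ge x4^x\ge m$. Hence $mp\ge(\log m)/3$.

Let $m'\le m$ be the least integer with $(1-p)^{m'}\le1/2$. Then $(1-p)^{m'}\ge1/4$ and $m'p\ge1/2$.

Consider a tree with $q$ levels of gates, each of which outputs 1 exactly when all its inputs are 0. The top gate has $m'$ inputs, and every other gate has $m$ inputs. The $N=m'm^{q-1}$ leaves are independent Bernoulli$(p)$ variables. Every gate below the top is again Bernoulli$(p)$. The top gate $Y$ has mean in $[1/4,1/2]$, so its variance is at least $3/16$.

Resampling a leaf changes $Y$ exactly when the leaf changes and all the other inputs of the gates above it are 0. This has probability
$$
\theta=2p(1-p)\,(1-p)^{(m-1)(q-1)}(1-p)^{m'-1}\ge p^q/2.
$$
It follows that
$$
N\theta\ge\tfrac12(m'p)(mp)^{q-1}\ge\tfrac14\{(\log m)/3\}^{D-2}.\tag{6}
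$$

**The graph.** Read the leaves from left to right. Let $Z_t$ be the function of the remaining leaves that the formula computes once the first $t$ leaves are known. Then $(Z_t)$ is a Markov chain, and $Z_N$ is the constant $Y$.

For $t<N$, consider the $q$ gates above leaf $t+1$. Call such a gate *settled* if one of its completely read inputs equals 1. The highest settled gate has value 0, and the completely read inputs of all higher gates are 0. If no gate is settled, all the completely read inputs of these $q$ gates are 0. So $Z_t$ is determined by the level of the highest settled gate, or by the absence of one. It therefore takes at most $q+1=D$ values. At most one of these values, the one with no settled gate, depends on leaf $t+1$.

Encode each $Z_t$ by a layer of $\Delta$ variables with $d$ values each. Choose the code so that the two successors of the exceptional value of $Z_{t-1}$ differ only in the first coordinate. Let every vertex of layer $t\ge2$ have all of layer $t-1$ as its parents, and let $Y$ have layer $N$ as its parents.

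Given the previous layer, only the first vertex of a layer is random. So the resulting distribution $P$ factorizes according to this graph, which has $\Delta N+1\le\Delta m^{D-1}+1$ vertices. Each layer is a root set, and every vertex screens all the vertices in earlier layers. Hence the root number is $\Delta$.

**All compatible models.** Take any model compatible with $P$, and let $k$ be the first vertex of layer $t$. Let $Z_t'$ be the value of this layer after $V_k^*$ is resampled. Given $Z_{t-1}$, the variables $Z_t$ and $Z_t'$ are independent draws from the transition distribution of $P$.

Put $\mu_t(z)=\mathbb E_P(Y\mid Z_t=z)$. The later schedules are independent of $(Z_t,Z_t')$, and $Y$ is binary. By Jensen's inequality,
$$
\mathbb E(Y-Y^{(k)})^2=\mathbb E|Y-Y^{(k)}|\ge\mathbb E|\mu_t(Z_t)-\mu_t(Z_t')|.
$$
The right-hand side depends only on $P$, so we may compute it by resampling leaf $t$ of the formula. The formula is monotone in each leaf, in a fixed direction. Given the first $t$ leaves and the resampled leaf, the change in its value therefore has a fixed sign, and Jensen's inequality is an equality in this computation. Thus the right-hand side equals $\theta$.

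Since $\operatorname{Var}(Y)\le1/4$, every compatible model has mean dimension at least $2N\theta$. The theorem follows from (6). ∎

### A.4 Proof of Theorem 4

The graph $G_T$ has $O(T)$ vertices. If $\beta(G_T)$ is bounded, the first case follows from (2). Suppose that it is unbounded. Since $\beta(G_T)\le F_d(G_T)=O(T)$, it suffices to show that $\beta(G_T)$ grows at least linearly.

Use the description of $\beta$ by sets $U$ that follows Definition 2. Record $U$ as the word with letters $w_t=\{a:(a,t)\in U\}$, $t\in\mathbb Z$. Let $\lambda$ be the largest lag. The window $W_t=(w_{t-\lambda},\dots,w_{t+\lambda})$ determines which vertices of $U$ at time $t$ have a child in $U$ and which have a parent in $U$.

There are finitely many possible windows. As $\beta(G_T)$ is unbounded, some $U$ has parentless vertices at two times $t<t'<0$ with $W_t=W_{t'}$. Define
$$
W_u'=W_u\quad(u\ge t),\qquad W_u'=W_{u+t'-t}\quad(u\le t).
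$$
Consecutive windows in this sequence overlap consistently, so they are the windows of a finite set $U'$. This set agrees with $U$ at nonnegative times, and every vertex of $U'$ other than the outcome has a child in $U'$. It extends $t'-t$ periods further into the past and has at least one more parentless vertex.

The construction can be repeated indefinitely with the same $t$ and $t'$. Since $\beta(G_T)$ is nondecreasing in $T$, it is at least $cT$ for some $c>0$ and all large $T$. ∎

### A.5 Proof of Theorem 5

We reveal the schedules backwards in time, which gives the classical martingale of the voter model. Introduce a constant $V_0$, and put $\pi_k(a)=P(V_k=a)$. Sums over $a$ below are restricted to states of positive probability.

Let $\mathcal G_k$ be the $\sigma$-field generated by $V_k^*,\dots,V_n^*$, with $\mathcal G_{n+1}$ trivial. Let $R_k(b)$ be the value of $Y$ when $V_k$ is set to $b$. It is $\mathcal G_{k+1}$-measurable. Define
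$$
v_k(a)=\mathbb E\operatorname{Var}\{R_k(V_k^*(a))\mid\mathcal G_{k+1}\}.
$$
We have $Y=R_k(V_k^*(V_{k-1}))$, and $V_{k-1}$ is independent of $\mathcal G_k$. Therefore
$$
\tfrac12\mathbb E(Y-Y^{(k)})^2=\sum_a\pi_{k-1}(a)v_k(a),\qquad
\mathbb E(Y\mid\mathcal G_k)=\sum_a\pi_{k-1}(a)R_k(V_k^*(a)).
$$
Under the independent coupling, the terms of the last sum are independent given $\mathcal G_{k+1}$. Adding the variances of the martingale increments gives
$$
\operatorname{Var}(Y)=\sum_{k=1}^n\sum_a\pi_{k-1}(a)^2v_k(a)\ \ge\ \pi_{\min}\sum_{k=1}^n\tfrac12\mathbb E(Y-Y^{(k)})^2.
$$
The right-hand side equals $\pi_{\min}\operatorname{Var}(Y)\dim(\mathcal M_P^{\mathrm{ind}})$, which proves the theorem. ∎
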